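\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{fullpage}
\usepackage{hyperref}
\usepackage[ruled]{algorithm2e}
\DontPrintSemicolon

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\hell}{\hat\ell}
\newcommand{\cell}{\check\ell}
\newcommand{\cL}{\check L}
\newcommand{\bS}{{\bar S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\alg}{\texttt{CoDa-Prod}}

\title{Adapting to Delays and Loss Covariances\\ in Adversarial Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

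\begin{abstract}
We study adversarial bandits with $K$ arms, horizon $T$, and arbitrary unknown feedback delays. Known regret bounds charge every pair of time steps that await feedback simultaneously, either one unit or an amount depending on the size of their losses. We show that it suffices to charge the \emph{signed covariance} of the two loss vectors across the arms. This is achieved, in expectation and with high probability, by an algorithm with a closed-form update that has no prior knowledge of the delays, losses or horizon. For delays at most $d$, the resulting cost of delay is $O(d\log K+\sqrt{d\min\{Q,L^\star\}\log K})$, where $Q$ is a quadratic variation of the differences between the arms' losses and $L^\star$ is the loss of the best arm. In the worst case, the regret is, with probability $1-\delta$, of order
\[
\sqrt{KT\log(1/\delta)}+\min_{S}\Big(|S|+\sqrt{D_\bS\log K}\Big),
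\]
where $D_\bS$ is the total delay outside the set $S$ of time steps. Thus the confidence level does not affect the cost of delay. For constant delays we give a lower bound that matches up to an absolute constant, also when the losses have a small effective range.
\end{abstract}

\section{Introduction}

In the adversarial bandit problem with delays, a learner picks one of $K$ actions in each of $T$ time steps, and sees the loss of the action picked at time $t$ only $d_t$ steps later. The basic question is how much this waiting adds to the regret.

For a constant delay $d$, \citet{CGM19} showed that the minimax expected regret is of order $\sqrt{(K+d)T}$, up to logarithmic factors. \citet{TCS19} and \citet{Bis19} studied varying delays with sum $D$, and the former proposed to skip time steps with excessive delays. \citet{ZS20} obtained expected regret $O(\sqrt{KT}+\min_S(|S|+\sqrt{D_\bS\log K}))$ with no knowledge of the delays.

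Our starting point is the work of \citet{GJ20}. They proved that a delay-adaptive version of \texttt{Exp3} has regret of order $\sqrt{(KT+D)\log K}$ in expectation and with high probability, and extended both bounds to skipping. When their algorithm is tuned to the confidence level, the leading term is $\sqrt{(KT+D)\log(K/\delta)}$ \citep[Appendix~B.2]{Esp23}. They also gave a data-adaptive algorithm, which must be told the delays in advance or an upper bound on the largest delay $d^\star$. Its expected regret is of order
\begin{equation}\label{eq:GJ}
(1+d^\star)^2+\sqrt{\log K\Big(\sum_{i}L_i+\sum_{s\sim t}\E[\ell_{s,A_s}\ell_{t,A_s}]\Big)}.
\end{equation}
Here $\ell_t$ is the loss vector and $A_t$ the action at time $t$, $L_i$ is the total loss of arm $i$, and $s\sim t$ means that $s\ne t$ await feedback simultaneously. They left open how to combine data adaptivity with high-probability guarantees, and with skipping.

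Later, \citet{HC22} proved first-order bounds in expectation, which depend on the comparator's losses and delays, at the price of $\log T$ factors and a known bound on the number of missing observations. Best-of-both-worlds algorithms \citep{MZS24,SLAM25} pay much less for delay on i.i.d.\ losses, but their adversarial bounds still scale with the total delay.

None of these adversarial bounds improves on the worst case when all losses are bounded away from zero. Yet a delay should hurt only if the missing feedback would have helped to tell which arms are better. With full information, bounds in this spirit exist. Those of \citet{MS14} and \citet{JGS16} involve signed inner products of gradients, and optimistic methods exploit predictable losses \citep{Fla21,Esp26}. With bandit feedback there is an obstacle: even without delay, the regret cannot scale with the differences between the arms' losses \citep{GL16}. We show that this obstacle does not extend to the delay term.

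\subsection{Contributions}

We introduce one algorithm, Covariance- and Delay-Adaptive Prod (\alg), and prove the following results.
\begin{itemize}
\item The products of losses in \eqref{eq:GJ} can be replaced by signed covariances (Theorem~\ref{thm:main}). The term $(1+d^\star)^2$ becomes $d^\star\log K$ plus a polylogarithmic term, and no knowledge of the delays is needed. The bound holds in expectation and with high probability, and any set $S$ of time steps can be excluded at a cost of $O(|S|)$. This provides, with a different algorithm, both extensions left open by \citet{GJ20}.
\item The cost of delay adapts to the variation of the losses, to their effective range, and to cancellations among the missing losses (Corollary~\ref{cor:data}). To our knowledge, these are the first such bounds for delayed bandits. They can reduce $T^{3/4}$ to $\sqrt T$ (Remark~\ref{rem:examples}).
\item In the worst case, $\sqrt{(KT+D)\log(K/\delta)}$ improves to $\sqrt{KT\log(1/\delta)}+\sqrt{D\log K}$ (Corollary~\ref{cor:worst}). For constant delays this is the minimax rate, up to an absolute constant (Section~\ref{sec:lower}). Without delays, high-probability bounds free of $\log K$ go back to \citet{AB10}.
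\end{itemize}

The analysis rests on two ideas.
\begin{itemize}
\item As in \citet{JGS16} and \citet{RAR26}, the regret is split into that of a learner fed in the order of arrival, and a drift. We sum the drift by parts and use an update that is \emph{linear} in the loss estimate. The drift then equals a sum of covariances of the \emph{true} losses, up to a martingale, a boundary term, and the bias of the estimates. Linear updates come from Prod \citep{CMS07}; \citet{ZM24} used them, with biased losses, as first-order approximations of mirror descent for bandits.
\item The algorithm never estimates a covariance. It doubles a regret budget when an estimate of its own regret exceeds that budget. Hence only one epoch has to be analyzed at a time, and no concentration bound for products of loss estimates is needed. Regret tests were used to switch between algorithms by \citet{AC16} and \citet{SLAM25}.
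\end{itemize}
We also borrow implicit exploration from \citet{Neu15}, multiplicative stability and skipping from \citet{CGM19} and \citet{TCS19}, and the use of separate step-size regimes for bandit noise and for delay from \citet{ZS20}. The small-loss argument follows \citet{All06} in showing that no arm's estimated loss gets far ahead of the best one.

\subsection{Notation}
Let $[n]=\{1,\dots,n\}$ and $\bS=[T]\setminus S$. Vector inequalities are coordinatewise. The span of $x\in\mathbb R^K$ is $\spn(x)=\max_ix_i-\min_ix_i$. Throughout, $K\ge2$ and $\Lambda=1+\log K$; calculus gives $\Lambda^3\le\min\{4K,18\sqrt K\}$. The letter $c$ denotes an absolute constant that may change between statements.

\section{Problem formulation}

Before the game, an adversary fixes integer delays $d_t\ge0$ and, for every $t\in[T]$ and $i\in[K]$, a distribution on $[0,1]$ with mean $\ell_{t,i}$. At time $t$ the learner draws $A_t$ from a distribution $p_t$ and suffers a loss $y_t$, drawn afresh from the distribution attached to $(t,A_t)$. It receives $(t,y_t)$ at the end of time step $t+d_t$. Point masses give the usual oblivious model $y_t=\ell_{t,A_t}$ of \citet{GJ20}. Allowing noise requires no extra work, and our bounds will depend only on the means.

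Let $L_i=\sum_t\ell_{t,i}$, let $A^\star$ minimize $L_i$, and put $L^\star=L_{A^\star}$. The regret is the random variable
\[
R_T=\sum_{t=1}^Ty_t-L^\star .
\]
Truncating the delays so that $t+d_t\le T$ changes no action, so we assume that this has been done. We write $I_{t,i}$ for the indicator of $A_t=i$.

\paragraph{Definitions.}
The \emph{arrival order} is defined by $s\prec t$ if $(s+d_s,s)$ is lexicographically smaller than $(t+d_t,t)$. The steps still waiting when the feedback of $s$ is handled form the set
\[
N_s=\{t\le s+d_s:\ s\prec t\}.
\]
We call $(s,t)$ an \emph{overlapping pair} if $t\in N_s$. Two distinct steps form such a pair, in exactly one order, if and only if $[s,s+d_s]$ meets $[t,t+d_t]$. Therefore a set $J$ contains at most $D_J=\sum_{t\in J}d_t$ overlapping pairs. Let $d_J=\max_{t\in J}d_t$, with $d_\emptyset=0$. For $s\in J$,
\begin{equation}\label{eq:count}
|N_s\cap J|\le d_J,\qquad\text{and $s$ overlaps with at most $2d_J$ elements of $J$.}
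\end{equation}
Indeed, $s$ and $N_s\cap J$ lie in $[s+d_s-d_J,s+d_s]$, and overlapping elements of $J$ are at most $d_J$ apart.

\paragraph{Covariance and variation.}
For a positive vector $\pi$ with $\|\pi\|_1\le1$, let
\[
\Cov_\pi(x,x')=\sum_i\pi_ix_ix_i'-\frac{\ip\pi x\ip\pi{x'}}{\|\pi\|_1}.
\]
This is $\|\pi\|_1$ times the covariance of $x_A$ and $x'_A$ for $A\sim\pi/\|\pi\|_1$. In particular, it is positive semidefinite, and
\begin{equation}\label{eq:cov}
|\Cov_\pi(x,x')|\le\tfrac14\spn(x)\spn(x'),\qquad
\Cov_\pi(x,x')\le\sum_i\pi_ix_ix_i'\quad\text{if }x,x'\ge0 .
\end{equation}
We measure the variation of the losses by
\[
Q=\min_{\mu\in[0,1]^K}\sum_{t=1}^T\spn(\ell_t-\mu)^2 .
\]
This is at most $T$, and at most twice the quadratic variation $\min_\mu\sum_t\|\ell_t-\mu\|_2^2$ of \citet{HK11}. Unlike the latter, it ignores fluctuations common to all arms.

\section{The Covariance- and Delay-Adaptive Prod Algorithm}

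The method is given in Algorithm~\ref{alg}. It runs in epochs with budgets $B=1,2,4,\dots$, and $B_t$ denotes the budget in force when $A_t$ is drawn. An arm with probability $x$ has step size $\phi(x)/B$, where
\[
\phi(x)=\min\{1+Kx,\Lambda\}.
\]
When the feedback of step $s$ is processed and the current distribution is $q_s$, the algorithm computes, with $\gamma=\beta/B$ and $\beta$ its input parameter,
\begin{equation}\label{eq:est}
\eta_{s,i}=\frac{\phi(q_{s,i})}B,\qquad w_{s,i}=\eta_{s,i}q_{s,i},\qquad
\hell_{s,i}=\frac{y_sI_{s,i}}{p_{s,i}+\gamma+\eta_{s,i}},\qquad
m_s=\frac{\ip{w_s}{\hell_s}}{\|w_s\|_1},
\end{equation}
and moves to
\begin{equation}\label{eq:update}
q^+_{s,i}=q_{s,i}\big(1+\eta_{s,i}(m_s-\hell_{s,i})\big).
\end{equation}
The entries of $q_s^+$ sum to one by the choice of $m_s$, and are positive because $\eta_{s,i}\hell_{s,i}<1$. The stopping test uses the slightly larger estimates
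\[
\cell_{t,i}=\frac{y_tI_{t,i}}{p_{t,i}+\beta/B_t},
\]
which we define for every $t\in[T]$. Each update takes $O(K)$ operations.

\begin{algorithm}[t]
\KwIn{Number of actions $K$, confidence parameter $\beta\ge1$.}
\For{$B=1,2,4,\dots$}{
 $\gamma\gets\beta/B$, \ $\lambda\gets B/(8\Lambda)$, \ $q\gets(1/K,\dots,1/K)$.\;
 $P\gets\emptyset$, \ $Y\gets0$, \ $n\gets0$, \ $\cL\gets0\in\mathbb R^K$.\;
 \Repeat{$Y+n-\min_i\cL_i>20B$}{
  Let $t$ be the next time step. Set $p_t\gets q$, play $A_t\sim p_t$, and add $t$ to $P$.\;
  \For{$s$ with $s+d_s=t$, in increasing order}{
   $q_s\gets q$.\;
   \If{$s\in P$}{
    $q\gets q_s^+$ as in \eqref{eq:est}--\eqref{eq:update}.\;
    $Y\gets Y+y_s$, \ $\cL\gets\cL+\cell_s$, and remove $s$ from $P$.\;
   }
  }
  Skip each $s\in P$ with $t+1-s>\lambda$: remove it from $P$ and add $1$ to $n$.\;
 }
}
\caption{Covariance- and Delay-Adaptive Prod (\alg).}\label{alg}
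\end{algorithm}

Our first lemma collects the deterministic properties of the update.

\begin{lemma}\label{lem:potential}
Let $I$ be the set of steps processed in epoch $B$ up to some moment, and let $q$ be the distribution at that moment. For every $k\in[K]$,
\begin{align}
\sum_{s\in I}\ip{q_s}{\hell_s}&\le\sum_{s\in I}m_s+B,\label{eq:pa}\\
\sum_{s\in I}\hell_{s,k}&\le\sum_{s\in I}m_s+B\log(1/q_k),\label{eq:pb}\\
\sum_{s\in I}m_s&\le\sum_{s\in I}\cell_{s,k}+2B+\frac\Lambda B\sum_{s\in I}m_s^2.\label{eq:pc}
\end{align}
\end{lemma}

\begin{proof}
For $x\in(0,1]$, define the non-negative functions
\[
F(x)=B\int_0^x\frac{du}{\phi(u)},\qquad G(x)=B\int_x^1\frac{du}{u\phi(u)} .
\]
Since $\phi$ is non-decreasing, $F$ is concave, so $F(q^+_{s,i})-F(q_{s,i})\le q_{s,i}(m_s-\hell_{s,i})$. Summing over $i$ and $s$ and using $KF(1/K)\le B$ gives \eqref{eq:pa}. The function $G$ is convex, so $G(q^+_{s,k})-G(q_{s,k})\ge\hell_{s,k}-m_s$. Together with $G(x)\le B\log(1/x)$, this gives \eqref{eq:pb}.

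The derivative of $G$ with respect to $1/x$ is $Bx/\phi(x)$, which is non-decreasing in $x$. Hence $G$ is a concave function of $1/x$. With $h=\hell_{s,k}-m_s$ and $\eta=\eta_{s,k}$, it follows that
\[
G(q^+_{s,k})-G(q_{s,k})\le\frac{q_{s,k}}\eta\Big(\frac1{q^+_{s,k}}-\frac1{q_{s,k}}\Big)=h+\frac{\eta h^2}{1-\eta h}.
\]
The last fraction is at most $\eta m_s^2$ if $h<0$, and at most $\eta\hell_{s,k}^2/(1-\eta\hell_{s,k})$ if $h\ge0$. Moreover,
\[
\hell_{s,k}+\frac{\eta\hell_{s,k}^2}{1-\eta\hell_{s,k}}=\frac{y_sI_{s,k}}{p_{s,k}+\gamma+\eta(1-y_s)}\le\cell_{s,k}.
\]
So the increment of $G$ is at most $\cell_{s,k}-m_s+\Lambda m_s^2/B$. Summing proves \eqref{eq:pc}, because
$G(1/K)\le B\int_{1/K}^1\big(\frac1{Ku^2}+\frac1{\Lambda u}\big)du\le2B$.
\end{proof}

The second lemma bounds the regret in terms of the final budget.

\begin{lemma}\label{lem:epoch}
(i) The total loss suffered in epoch $B$ is at most $\cL_{A^\star}+22B$, where $\cL$ has its last value in that epoch. Consequently,
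\[
R_T\le44B_T+\sum_{t=1}^T\cell_{t,A^\star}-L^\star\qquad\text{and}\qquad\E[R_T]\le44\,\E[B_T].
\]
(ii) For fixed $B,\rho>0$, with probability at least $1-e^{-\rho\beta}$ we have $\sum_{t:B_t\le B}\cell_{t,A^\star}\le L^\star+\rho B$.
\end{lemma}

\begin{proof}
Just after the last action of the epoch is drawn, $Y+n\le\cL_{A^\star}+20B$ and $|P|\le\lambda+1\le2B$. Every step of the epoch has then been processed or skipped, or is in $P$. So the total loss is at most $Y+n+|P|$. The budgets sum to at most $2B_T$, and $\E[\cell_{t,A^\star}]\le\ell_{t,A^\star}$. This proves (i).

Part (ii) is the implicit-exploration argument of \citet{Neu15}. Put $\theta=\beta/B$ and $x_t=\theta y_tI_{t,A^\star}/p_{t,A^\star}$. If $B_t\le B$, then $\theta\cell_{t,A^\star}\le x_t/(1+x_t)\le\log(1+x_t)$. Given all actions and losses before time $t$, the budget $B_t$ is determined and $x_t$ has mean $\theta\ell_{t,A^\star}$. Hence
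$\E\exp\big(\theta\sum_{t:B_t\le B}(\cell_{t,A^\star}-\ell_{t,A^\star})\big)\le1$, and Markov's inequality applies.
\end{proof}

\section{Adapting to delays and covariances}

For $s\in[T]$, write $\Cov_s=\Cov_{\pi_s}$, where $\pi_{s,i}=q_{s,i}\phi(q_{s,i})/\Lambda$. Thus $q_s/\Lambda\le\pi_s\le q_s$, with $q_s$ the algorithm's distribution when the feedback of $s$ arrives. For $S\subseteq[T]$, define
\[
C_\bS=\max_{a,b}\sum_{\substack{s\in\bS\\ a\le s+d_s\le b}}\ \sum_{t\in N_s\cap\bS}\Cov_s(\ell_s,\ell_t),
\qquad
V_\bS=\min\{C_\bS,\ d_\bS Q,\ d_\bS L^\star\}.
\]
The empty interval is allowed, so $C_\bS\ge0$. There are no absolute values in $C_\bS$, so negatively correlated pairs offset positively correlated ones. The part of the bound that does not involve the delays is, with $\zeta=\beta+\log(KT)$,
\begin{equation}\label{eq:E}
E=\min\bigg\{\sqrt{\beta KT},\ \ \sqrt{\beta KL^\star}+\beta K\zeta,\ \ \sqrt{(\beta+\Lambda)\textstyle\sum_iL_i}+\Lambda^2\zeta\bigg\}.
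\end{equation}

\begin{theorem}\label{thm:main}
For every $\beta\ge1$, all losses and delays, and every fixed $S\subseteq[T]$, \alg{} satisfies the following.

(i) In expectation,
\[
\E[R_T]\le c\Big(E+|S|+\Lambda d_\bS+\E\sqrt{\Lambda V_\bS}\Big).
\]

(ii) For every $v\ge0$,
\[
\Prob\Big(R_T>c\big(E+|S|+\Lambda d_\bS+\sqrt{\Lambda v}\big)\ \text{ and }\ V_\bS\le v\Big)\le e^{-\beta}.
\]
\end{theorem}

Neither $S$ nor $v$ is known to the algorithm. Like the delay term of \eqref{eq:GJ}, the quantity $C_\bS$ depends on the algorithm's distributions. The next two bounds depend only on the losses and delays. Let
\[
W_\bS=\sum_{s\in\bS}\spn(\ell_s)\,\spn\Big(\sum_{t\in N_s\cap\bS}\ell_t\Big)\le D_\bS .
\]

\begin{corollary}\label{cor:data}
In expectation, and with probability at least $1-e^{-\beta}$, the regret is at most
\[
cE+c\min_{S\subseteq[T]}\Big(|S|+\Lambda d_\bS+\sqrt{\Lambda\min\{W_\bS,\ d_\bS Q,\ d_\bS L^\star\}}\Big).
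\]
\end{corollary}

\begin{proof}
By bilinearity and \eqref{eq:cov}, $C_\bS\le W_\bS$ always. Apply Theorem~\ref{thm:main} to the minimizing $S$, which is not random.
\end{proof}

\begin{corollary}\label{cor:worst}
Let $\delta\in(0,1/e]$ and $\beta=\log(1/\delta)$. With probability at least $1-\delta$,
\[
R_T\le c\sqrt{KT\log(1/\delta)}+c\min_{S\subseteq[T]}\Big(|S|+\sqrt{D_\bS\log K}\Big).
\]
The same bound holds for $\E[R_T]$. In particular, $\beta=1$ recovers the rate of \citet{ZS20}.
\end{corollary}

\begin{proof}
Given $S$, add to it all steps with $d_t>\sqrt{D_\bS/\Lambda}$. At most $\sqrt{\Lambda D_\bS}$ steps are added. The complement $J$ of the enlarged set has $\Lambda d_J\le\sqrt{\Lambda D_\bS}$ and $W_J\le D_\bS$. Now use Corollary~\ref{cor:data} and $\Lambda\le3\log K$.
\end{proof}

\begin{remark}\label{rem:examples}
Fix $K$ and $\delta$, let the delay be $d=\lfloor\sqrt T\rfloor$, and let all losses lie in $[1/4,1]$. The earlier adversarial bandit bounds discussed in the introduction are then at least of order $T^{3/4}$.

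Suppose that $\ell_{t,i}=a_t+\mu_i+\xi_{t,i}$, where $a_t$ and $\mu\in[0,1]^K$ are arbitrary and the adversary chooses $|\xi_{t,i}|\le T^{-1/4}$. Then $Q\le4\sqrt T$, and Corollary~\ref{cor:data} gives $R_T=O(\sqrt T)$, whatever the observation noise.

If $\mu_i$ is replaced by $(-1)^t\mu_i$, then $Q$ can be of order $T$. The oscillation cancels among the missing losses, however, so $W_{[T]}=O(T^{5/4})$ and $R_T=O(T^{5/8})$.
\end{remark}

\subsection{Analysis}

The main step is to show that an epoch with a large enough budget is unlikely to end. The following lemma is proved in Appendix~\ref{app}.

\begin{lemma}[Budget control]\label{lem:budget}
There is an absolute constant $c_0\ge1$ with the following property. Let $S\subseteq[T]$, $M=E+|S|+\Lambda d_\bS$ and $\rho\ge1$. For every power of two $B\ge c_0\rho^2M$,
\[
\Prob\big(B_T>B\ \text{ and }\ \Lambda V_\bS\le B^2\big)\le7e^{-\rho\beta}.
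\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Note that $M\ge1$. Let $b$ be the smallest power of two with $b\ge3c_0M$. For $j\ge0$, let $\mathcal A_j$ be the event of Lemma~\ref{lem:budget} with $B=2^jb$. Since $3\cdot2^j\ge(j+1)^2$, the lemma applies with $\rho=j+1$ and gives $\Prob(\mathcal A_j)\le7e^{-(j+1)}$.

If $B_T>\max\{b,2\sqrt{\Lambda V_\bS}\}$, then $B_T=2^{j+1}b$ for some $j\ge0$, and $\mathcal A_j$ holds. Therefore
\[
\E[B_T]\le b+2\,\E\sqrt{\Lambda V_\bS}+7b\sum_{j\ge0}(2/e)^{j+1},
\]
and Lemma~\ref{lem:epoch}(i) gives the claim.

(ii) Take $\rho=4$, and let $B$ be the smallest power of two with $B\ge\max\{16c_0M,\sqrt{\Lambda v}\}$. Outside an event of probability $7e^{-4\beta}$, the inequality $V_\bS\le v$ implies $B_T\le B$. By Lemma~\ref{lem:epoch}, outside a further event of probability $e^{-4\beta}$, the inequality $B_T\le B$ implies $R_T\le48B$. Finally, $8e^{-4\beta}\le e^{-\beta}$.
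\end{proof}

\section{A matching lower bound}\label{sec:lower}

Suppose that the delay is a constant $d\ge1$ (truncated at the horizon) and that $\spn(\ell_t)\le\varepsilon$ for all $t$. Then $Q\le\varepsilon^2T$. If $\varepsilon^2T\ge d\Lambda$, Corollary~\ref{cor:data} with $\beta=\log(1/\delta)$ shows that, with probability at least $1-\delta$, the regret is at most a constant times
\[
r=\sqrt{KT\log(1/\delta)}+\varepsilon\sqrt{dT\log K}.
\]
Two known constructions show that this cannot be improved, even when $d$, $T$ and $\varepsilon$ are known. The case $\varepsilon=1$ covers Corollary~\ref{cor:worst}.

\begin{theorem}
There are absolute constants $c_1,c_2,\delta_0>0$ such that the following holds for $\delta\le\delta_0$, $\varepsilon\in(0,1]$ and $\varepsilon^2T\ge c_1(K\log(1/\delta)+d\Lambda)$. For every algorithm there is a noiseless loss sequence with all spans at most $\varepsilon$ on which, under constant delay $d$, $\Prob(R_T\ge c_2r)>\delta$.
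\end{theorem}

\begin{proof}
It suffices to treat the two terms of $r$ separately.

Theorem~1 of \citet{GL16} states the following for $\delta'\in(0,1/4)$ and $T\ge32(K-1)\log(2/\delta')$. For every bandit algorithm there is a loss sequence, with spans at most $\sqrt{(K-1)\log(1/(4\delta'))/T}/(4\sqrt{\log2})$, on which
$R_T\ge\frac1{27}\sqrt{(K-1)T\log(1/(4\delta'))}$ with probability at least $\delta'/2$. A delayed algorithm is a special case of a non-delayed one, so $\delta'=4\delta$ gives the first term.

For the second term we use the block construction, as in \citet{CGM19}. Form $k=\lfloor T/d\rfloor$ consecutive blocks of length $d$, followed by zero losses. Throughout block $j$, arm $i$ has loss $\varepsilon(1+\sigma_{j,i})/2$, where the $\sigma_{j,i}$ are independent uniform signs. Then $R_T=\frac{\varepsilon d}2(Z+X)$, where
\[
Z=\sum_{j=1}^k\frac1d\sum_{t\in\text{block }j}\sigma_{j,A_t},\qquad X=\max_i\sum_{j=1}^k(-\sigma_{j,i}).
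\]
The actions in a block are independent of that block's signs, so $\E Z=0$ and $\E Z^2\le k$. Since $k\ge c_1\Lambda/2$, the standard estimates for the maximum of $K$ independent simple random walks give $\E X=\Omega(\sqrt{k\Lambda})$ and $\E X^2=O(k\Lambda)$. By the Paley--Zygmund inequality, $Z+X\ge\E X/2$ with probability at least an absolute constant, which exceeds $\delta_0$ if $\delta_0$ is small enough. Some fixed choice of the signs attains at least this probability.
\end{proof}

\section{Conclusions}

Under bandit feedback, the leading cost of delay is controlled by the covariances of the loss vectors that await feedback together. One algorithm adapts to this quantity without knowing the delays, skips excessive delays, and attains the optimal high-probability rate for constant delays.

Several questions remain. We do not know whether the additive term $\min_S(|S|+\Lambda d_\bS)$ can also scale with an unknown span of the losses. For irregular delays, our delay term is not directly comparable with the comparator-weighted term of \citet{HC22}, and a common refinement would be of interest. Finally, the proof uses that losses and delays are oblivious, and it does not give logarithmic regret on stochastic instances.

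\begin{thebibliography}{99}\small
\bibitem[Allenberg et~al.(2006)]{All06} C.~Allenberg, P.~Auer, L.~Gy\"orfi, and G.~Ottucs\'ak. Hannan consistency in on-line learning in case of unbounded losses under partial monitoring. \emph{ALT}, 2006.
\bibitem[Audibert and Bubeck(2010)]{AB10} J.-Y.~Audibert and S.~Bubeck. Regret bounds and minimax policies under partial monitoring. \emph{JMLR}, 2010.
\bibitem[Auer and Chiang(2016)]{AC16} P.~Auer and C.-K.~Chiang. An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits. \emph{COLT}, 2016.
\bibitem[Bistritz et~al.(2019)]{Bis19} I.~Bistritz, Z.~Zhou, X.~Chen, N.~Bambos, and J.~Blanchet. Online EXP3 learning in adversarial bandits with delayed feedback. \emph{NeurIPS}, 2019.
\bibitem[Cesa-Bianchi et~al.(2007)]{CMS07} N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz. Improved second-order bounds for prediction with expert advice. \emph{Machine Learning}, 2007.
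\bibitem[Cesa-Bianchi et~al.(2019)]{CGM19} N.~Cesa-Bianchi, C.~Gentile, and Y.~Mansour. Delay and cooperation in nonstochastic bandits. \emph{JMLR}, 2019.
\bibitem[Esposito et~al.(2023)]{Esp23} E.~Esposito, S.~Masoudian, H.~Qiu, D.~van der Hoeven, N.~Cesa-Bianchi, and Y.~Seldin. Delayed bandits: When do intermediate observations help? \emph{ICML}, 2023. arXiv:2305.19036.
\bibitem[Esposito et~al.(2026)]{Esp26} E.~Esposito, A.~Jacobsen, H.~Qiu, A.~Ryabchenko, and M.~Zhang. Optimal learning in games with arbitrary delays: Best-of-both-worlds for self-play and adversarial opponents. arXiv:2611.07773, 2026.
\bibitem[Flaspohler et~al.(2021)]{Fla21} G.~Flaspohler et~al. Online learning with optimism and delay. \emph{ICML}, 2021.
\bibitem[Gerchinovitz and Lattimore(2016)]{GL16} S.~Gerchinovitz and T.~Lattimore. Refined lower bounds for adversarial bandits. \emph{NeurIPS}, 2016. arXiv:1605.07416.
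\bibitem[Gy\"orgy and Joulani(2020)]{GJ20} A.~Gy\"orgy and P.~Joulani. Adapting to delays and data in adversarial multi-armed bandits. arXiv:2010.06022, 2020. Also in \emph{ICML}, 2021.
\bibitem[Hazan and Kale(2011)]{HK11} E.~Hazan and S.~Kale. Better algorithms for benign bandits. \emph{JMLR}, 2011.
\bibitem[Joulani et~al.(2016)]{JGS16} P.~Joulani, A.~Gy\"orgy, and C.~Szepesv\'ari. Delay-tolerant online convex optimization: Unified analysis and adaptive-gradient algorithms. \emph{AAAI}, 2016.
\bibitem[Masoudian et~al.(2024)]{MZS24} S.~Masoudian, J.~Zimmert, and Y.~Seldin. A best-of-both-worlds algorithm for bandits with delayed feedback with robustness to excessive delays. \emph{NeurIPS}, 2024.
\bibitem[McMahan and Streeter(2014)]{MS14} H.~B.~McMahan and M.~Streeter. Delay-tolerant algorithms for asynchronous distributed online learning. \emph{NeurIPS}, 2014.
\bibitem[Neu(2015)]{Neu15} G.~Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. \emph{NeurIPS}, 2015.
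\bibitem[Ryabchenko et~al.(2026)]{RAR26} A.~Ryabchenko, I.~Attias, and D.~M.~Roy. A reduction from delayed to immediate feedback for online convex optimization with improved guarantees. arXiv:2602.02634, 2026.
\bibitem[Schlisselberg et~al.(2025)]{SLAM25} O.~Schlisselberg, T.~Lancewicki, P.~Auer, and Y.~Mansour. Improved best-of-both-worlds regret for bandits with delayed feedback. arXiv:2505.24193, 2025.
\bibitem[Thune et~al.(2019)]{TCS19} T.~S.~Thune, N.~Cesa-Bianchi, and Y.~Seldin. Nonstochastic multiarmed bandits with unrestricted delays. \emph{NeurIPS}, 2019.
\bibitem[van der Hoeven and Cesa-Bianchi(2022)]{HC22} D.~van der Hoeven and N.~Cesa-Bianchi. Nonstochastic bandits and experts with arm-dependent delays. \emph{AISTATS}, 2022.
\bibitem[Zimmert and Marinov(2024)]{ZM24} J.~Zimmert and T.~V.~Marinov. Incentive-compatible bandits: Importance weighting no more. arXiv:2405.06480, 2024.
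\bibitem[Zimmert and Seldin(2020)]{ZS20} J.~Zimmert and Y.~Seldin. An optimal algorithm for adversarial bandits with arbitrary delays. \emph{AISTATS}, 2020.
\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:budget}}\label{app}

We use the following standard martingale inequalities.

\begin{lemma}\label{lem:conc}
Let $(X_j)$ be an adapted sequence, let $\E_j$ denote expectation given the past, and let $x>0$. Each inequality below holds with probability at least $1-e^{-x}$, simultaneously for sums over all initial segments.

(a) If $\theta>0$ and $\theta|X_j|\le1/2$: \ $\sum(X_j-\E_jX_j)\le\theta\sum X_j^2+x/\theta$.

(b) If $0\le X_j\le b$: \ $\sum X_j\le2\sum\E_jX_j+4bx$.

(c) If $0\le X_j\le b$: \ $\sum\E_jX_j\le\frac32\sum X_j+2bx$.
\end{lemma}

\begin{proof}
Since $e^{u-u^2}\le1+u$ for $u\ge-1/2$, the process $\exp\big(\sum(\theta X_j-\theta\E_jX_j-\theta^2X_j^2)\big)$ is a supermartingale. Ville's inequality gives (a). For (b) and (c), apply (a) to $\pm X_j$ with $\theta=1/(2b)$.
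\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:budget}]
Write $z=\rho\beta$, $d=d_\bS$, $\gamma=\beta/B$ and $\lambda=B/(8\Lambda)$. If $\beta>T$, then $B\ge E\ge T\ge Y+n$, and epoch $B$ cannot end. So assume $\beta\le T$.

Each term in \eqref{eq:E} is at least $\sqrt{\beta KL^\star}$. Each is also at least $\Lambda^2\zeta/36$; for the first term, use $\zeta\le\Lambda(\beta+\log T)\le2\Lambda\sqrt{\beta T}$ and $\Lambda^3\le18\sqrt K$. Hence
\begin{equation}\label{eq:big}
B\ge\frac{c_0}{36}\,\rho^2\max\big\{E,\ \sqrt{\beta KL^\star},\ \Lambda^2\zeta,\ |S|,\ \Lambda d\big\}.
\end{equation}
We take $c_0$ large enough for the finitely many uses of \eqref{eq:big} below. In particular, $d\le\lambda$, $|S|\le B$ and $8z\le B$. Note also that $KTe^{-\rho\zeta}\le e^{-z}$.

\paragraph{The filtration.}
Condition on the history before the first step $t_0$ of epoch $B$; if this epoch never starts, then $B_T\le B$. Consider the auxiliary run in which the epoch continues until time $T$, regardless of the stopping test. It agrees with the true run until the epoch ends. It processes exactly the steps of the non-random set
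\[
J=\{t\ge t_0:\ d_t\le\lambda\},
\]
in the order $\prec$.

Generate each $(A_t,y_t)$ from $p_t$ and an independent random seed. For $s\in J$, let $\mathcal F_s$ be generated by the seeds of the steps $s'\in J$ with $s'\prec s$, and let $\E_s=\E[\,\cdot\mid\mathcal F_s]$. Both $p_s$ and $q_s$ are computed from the feedback of such steps. By induction they are $\mathcal F_s$-measurable, while the seed of $s$ is independent of $\mathcal F_s$. With $\kappa_{s,i}=\gamma+\eta_{s,i}$, this gives
\[
\E_sy_s=\ip{p_s}{\ell_s},\qquad\E_s\hell_{s,i}=\frac{p_{s,i}\ell_{s,i}}{p_{s,i}+\kappa_{s,i}}\le\ell_{s,i}.
\]
Lemma~\ref{lem:conc} is always applied to the auxiliary run, along $(J,\prec)$.

Suppose that the true epoch ends at time $t_1$ and that $\Lambda V_\bS\le B^2$. The steps processed by then form the initial segment $I=\{s\in J:s+d_s\le t_1\}$ of $J$. Let $Y,n,\cL$ and $q$ denote the values at that time. We discard at most seven events, each of probability at most $e^{-z}$, and derive a contradiction on the rest.

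\paragraph{Step 1: Stability.}
Fix $t\in J$. The updates made between drawing $A_t$ and processing $t$ are those of the steps in $J_t=\{s\in J:t\in N_s\}$. By \eqref{eq:count}, $|J_t|\le2\lambda$, and by \eqref{eq:update},
\[
q_t\le p_t\exp\Big(\frac\Lambda B\sum_{s\in J_t}m_s\Big).
\]
Let $\chi_s$ be the indicator of $q_s\le2p_s$. Since $w_s/\|w_s\|_1\le\Lambda q_s$, we have $\chi_sm_s\le2\Lambda y_s$. Also, $\E_sm_s\le1$. Apply Lemma~\ref{lem:conc}(b) with $x=\rho\zeta$, and take a union bound over $t$. Outside a first event, \eqref{eq:big} gives, for all $t\in J$,
\[
\frac\Lambda B\sum_{s\in J_t}\chi_sm_s\le\frac\Lambda B(4\lambda+8\Lambda\rho\zeta)=\frac12+\frac{8\rho\Lambda^2\zeta}B\le\log2 .
\]
All elements of $J_t$ precede $t$. Induction along $\prec$ therefore yields
\begin{equation}\label{eq:stable}
q_s\le2p_s\quad\text{and}\quad m_s\le2\Lambda y_s\qquad\text{for all }s\in J.
\end{equation}

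\paragraph{Step 2: The regret in the order of arrival.}
Outside a second event, Lemma~\ref{lem:epoch} gives
\begin{equation}\label{eq:Y}
\cL_{A^\star}\le L^\star+\rho B,\qquad Y\le L^\star+23\rho B .
\end{equation}
We have $\Lambda^3+z\le\min\{5\rho\beta K,\,2\rho\Lambda^2\zeta\}$, so \eqref{eq:big} and \eqref{eq:Y} imply
\begin{equation}\label{eq:small}
4(\Lambda^3+z)Y\le B^2 .
\end{equation}
By \eqref{eq:stable}, $\frac\Lambda B\sum_{s\in I}m_s^2\le4\Lambda^3Y/B\le B$. Hence \eqref{eq:pc} and \eqref{eq:pa} give
\begin{equation}\label{eq:undelayed}
\sum_{s\in I}m_s\le\min_k\cL_k+3B,\qquad\sum_{s\in I}\ip{q_s}{\hell_s}\le\min_k\cL_k+4B .
\end{equation}

\paragraph{Step 3: The bias.}
Let $u_s=\ip{\kappa_s}{\hell_s}=y_s-\ip{p_s}{\hell_s}\in[0,y_s]$ and $U=\sum_{s\in I}u_s$. We show that, outside at most two more events,
\begin{equation}\label{eq:U}
U\le B .
\end{equation}

Suppose first that the minimum in \eqref{eq:E} is attained by the first or third term. We have
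\[
\E_su_s\le\ip{\kappa_s}{\ell_s}\le\frac1B\min\{3\beta K,\ (\beta+\Lambda)\|\ell_s\|_1\}.
\]
So Lemma~\ref{lem:conc}(b) with $x=z$ gives $U\le6E^2/B+4z\le B$.

Now suppose that it is attained by the second term, so that $B\ge c_0\rho^2\beta K\zeta$. Outside an event of probability $KTe^{-\rho\zeta}$, we have $p_{t,A_t}\ge e^{-\rho\zeta}$ for all $t\in J$. Since $\hell_{s,i}\le1/\gamma\le B$, Lemma~\ref{lem:conc}(b) shows that, outside another such event,
\begin{equation}\label{eq:window}
\sum_{s\in J\cap[t-\lambda,t]}\hell_{s,i}\le2(\lambda+1)+4\rho\zeta B\le7\rho\zeta B\qquad\text{for all $t$ and $i$.}
\end{equation}
Fix an arm $i$ played at some step of $I$, and let $t$ be the largest such step. The set $I'=\{s\in J:s+d_s<t\}$ is an initial segment of $I$, after which the distribution is $p_t$. By \eqref{eq:pb}, \eqref{eq:undelayed} and \eqref{eq:Y},
\[
\sum_{s\in I'}\hell_{s,i}\le\sum_{s\in I}m_s+B\log(1/p_{t,i})\le L^\star+5\rho\zeta B .
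\]
Every $s\in I\setminus I'$ with $A_s=i$ lies in $[t-\lambda,t]$. Together with \eqref{eq:window}, this shows that $\sum_{s\in I}\hell_{s,i}\le L^\star+12\rho\zeta B$ for every arm. By \eqref{eq:stable}, $\kappa_{s,i}\le(2\beta+2Kp_{s,i})/B$. Therefore
\[
U\le\frac{2\beta K}B(L^\star+12\rho\zeta B)+\frac{2KY}B\le\frac{4\beta KL^\star}B+70\rho\beta K\zeta\le B .
\]

\paragraph{Step 4: From estimates to losses.}
Let $a_s$ be $\mathcal F_s$-measurable vectors with $|a_{s,i}|\le2p_{s,i}$ whenever $\chi_s=1$. We claim that, at the cost of one more event for each such sequence,
\begin{equation}\label{eq:transfer}
\sum_{s\in I}\ip{a_s}{\hell_s-\ell_s}\le4B .
\end{equation}
By \eqref{eq:stable}, we may replace $a_s$ by $\chi_sa_s$. Put $X_s=\ip{a_s}{\hell_s}-2u_s$ and $b_s=\ell_s-\E_s\hell_s\ge0$. Then $|X_s|\le2\ip{p_s}{\hell_s}+2u_s=2y_s$. Since $\E_su_s=\ip{p_s}{b_s}$,
\[
\E_sX_s=\ip{a_s}{\ell_s}-\ip{a_s+2p_s}{b_s}\le\ip{a_s}{\ell_s}.
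\]
Lemma~\ref{lem:conc}(a), with $\theta=z/B$ and $x=z$, bounds the left side of \eqref{eq:transfer} by $2U+4zY/B+B$. This is at most $4B$ by \eqref{eq:small} and \eqref{eq:U}.

\paragraph{Step 5: The drift.}
Let $H_s=\operatorname{diag}(w_s)-w_sw_s^\top/\|w_s\|_1$. Since $w_s=\frac\Lambda B\pi_s$, the definitions give
\begin{equation}\label{eq:H}
q_s-q_s^+=H_s\hell_s,\qquad\ip x{H_sx'}=\frac\Lambda B\Cov_s(x,x'),\qquad|(H_sx)_i|\le\frac\Lambda Bq_{s,i}\spn(x).
\end{equation}
Let $\Delta_s=\sum_{t\in N_s\cap J}\ell_t$. This vector is not random, and it lies in $[0,\lambda]^K$ by \eqref{eq:count}. Exchanging the order of summation and telescoping,
\begin{equation}\label{eq:parts}
\sum_{s\in I}\ip{q_s-q_s^+}{\Delta_s}=\sum_{t\in I}\ip{p_t-q_t}{\ell_t}+\sum_{t\in J\setminus I:\ t\le t_1}\ip{p_t-q}{\ell_t}.
\end{equation}
The last sum has at most $\lambda$ terms, each at least $-1$.

Take $a_s=p_s-q_s+H_s\Delta_s$. If $\chi_s=1$, then $|a_{s,i}|\le p_{s,i}+q_{s,i}/8\le2p_{s,i}$, so \eqref{eq:transfer} holds outside a fifth event. By \eqref{eq:H}, it reads
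\[
\sum_{s\in I}\ip{p_s-q_s}{\hell_s}+\sum_{s\in I}\ip{q_s-q_s^+}{\Delta_s}\le\sum_{s\in I}\ip{p_s-q_s}{\ell_s}+\frac\Lambda B\Gamma+4B,
\]
where
\[
\Gamma=\sum_{s\in I}\sum_{t\in N_s\cap J}\Cov_s(\ell_s,\ell_t).
\]
Substituting \eqref{eq:parts} gives $\sum_{s\in I}\ip{p_s-q_s}{\hell_s}\le\frac\Lambda B\Gamma+4B+\lambda$. Since $Y=\sum_{s\in I}\ip{p_s}{\hell_s}+U$, adding \eqref{eq:undelayed} and \eqref{eq:U} yields
\begin{equation}\label{eq:almost}
Y-\min_k\cL_k\le9B+\lambda+\frac\Lambda B\Gamma .
\end{equation}

\paragraph{Step 6: The covariances.}
Let $\Gamma'$ be the part of $\Gamma$ in which both $s$ and $t$ lie in $\bS$. By \eqref{eq:count} and \eqref{eq:cov}, at most $2\lambda|S|$ terms are removed, each at most $1/4$. Hence $\frac\Lambda B\Gamma\le\frac\Lambda B\Gamma'+|S|/16$. We show that $\frac\Lambda B\Gamma'\le6B$ in each of the three cases allowed by $\Lambda V_\bS\le B^2$.

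\emph{Case $\Lambda C_\bS\le B^2$.} Consider the sum defining $C_\bS$ with $[a,b]=[t_0,t_1]$. Since $d\le\lambda$, its terms with $s,t\ge t_0$ are exactly those of $\Gamma'$. Every other term involves a step in $\bS\cap[t_0-d,t_0)$, so there are at most $2d^2$ such terms. Thus $\Gamma'\le C_\bS+d^2/2$, and $\frac\Lambda B\Gamma'\le2B$.

\emph{Case $\Lambda dL^\star\le B^2$.} Use \eqref{eq:count}, \eqref{eq:cov} and \eqref{eq:stable}, followed by Lemma~\ref{lem:conc}(c) and \eqref{eq:Y}. Outside a sixth event,
\[
\Gamma'\le d\sum_{s\in I}\ip{q_s}{\ell_s}\le2d\sum_{s\in I}\E_sy_s\le d(3Y+4z)\le d(3L^\star+70\rho B).
\]
By \eqref{eq:big}, $\frac\Lambda B\Gamma'\le3B+70\rho\Lambda d\le4B$.

\emph{Case $\Lambda dQ\le B^2$.} Let $\mu$ attain the minimum in the definition of $Q$. Write $\xi_t=\ell_t-\mu$ and $\Var_s(x)=\Cov_s(x,x)$. Positive semidefiniteness gives
\begin{align*}
\Cov_s(\ell_s,\ell_t)&\le2\Var_s(\mu)+\Var_s(\xi_s)+\Var_s(\xi_t),\\
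\Var_s(\mu)&\le2\Cov_s(\mu,\ell_s)+\Var_s(\xi_s).
\end{align*}
Sum the first inequality over the pairs in $\Gamma'$ using \eqref{eq:count}, and then apply the second. As $\Var_s(\xi_t)\le\spn(\xi_t)^2/4$, we get
\[
\Gamma'\le2d\sum_{s\in I}\Var_s(\mu)+\frac{dQ}2\le4d\sum_{s\in I}\Cov_s(\mu,\ell_s)+dQ .
\]
Now take $a_s=-4dH_s\mu$, for which $|a_{s,i}|\le q_{s,i}/2$. Outside a seventh event, \eqref{eq:transfer} and \eqref{eq:H} give
\[
\frac{4d\Lambda}B\sum_{s\in I}\Cov_s(\mu,\ell_s)\le4B+4d\sum_{s\in I}\ip\mu{q_s-q_s^+}\le4B+4d,
\]
because the last sum telescopes. Thus $\frac\Lambda B\Gamma'\le5B+4d\le6B$.

\paragraph{Conclusion.}
A skipped step has delay greater than $\lambda\ge d$, so it belongs to $S$. Hence $n\le|S|\le B$. Combining this with \eqref{eq:almost} and Step~6,
\[
Y+n-\min_k\cL_k\le9B+\frac B8+6B+\frac B{16}+B<20B .
\]
This contradicts the assumption that the epoch ends at time $t_1$. The discarded events have total probability at most $7e^{-z}$, which proves the lemma.
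\end{proof}

\end{document}
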